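# A Short Proof of the Limit Theorem for Constrained Dirichlet Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Geyer and Meeden on Dirichlet posterior distributions restricted by linear equalities and inequalities. As in their work, the number of categories is fixed, and the true probability vector has positive components and satisfies the constraints. The rescaled posterior converges in total variation to a normal distribution restricted to the tangent cone. One application of Taylor's theorem to the logarithm yields both the limiting density and a dominating function, so the tails and the different kinds of constraint need no separate treatment. The same argument covers closed convex constraint sets and gives convergence of all moments. Under multinomial sampling, root-$n$ consistency of the posterior and of its mean follows.

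**Keywords:** Dirichlet distribution, constraints, tangent cone, Bernstein–von Mises theorem, Polya posterior, consistency

## 1 Introduction

A survey statistician often knows the population mean of an auxiliary variable, or bounds on one of its quantiles. Such knowledge places linear constraints on the vector of population proportions, and the constrained Polya posterior of Lazar, Meeden, and Nelson (2008) uses it by restricting a Dirichlet distribution to the resulting polytope. Geyer and Meeden (2013, Theorem 4.7) found the large-sample form of this distribution when the true proportions are positive and satisfy the constraints. The limit is a normal distribution restricted to a cone. Our purpose is to prove their theorem more simply.

Equality constraints define an event of probability zero, so the result cannot be obtained just by conditioning a total variation approximation to the unconstrained distribution, such as that of Ouimet (2022). Geyer and Meeden therefore work with densities. They compute the Hessian of the log density in $d-1$ coordinates to find a pointwise limit. A theorem of convex analysis makes the convergence uniform on compact sets, and concavity extends a bound on the unit sphere to a bound on the tails. They then treat the unconstrained, equality-constrained, and inequality-constrained cases in turn. Truncated normal limits for more general models were obtained by Bochkina and Green (2014) and by Brunel (2026, Theorem 3). The latter allows concave log likelihoods and convex constraint sets with nonempty interior. Its proof also combines uniform convergence on a ball with a concavity estimate outside it.

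For the Dirichlet distribution this division into center and tails is unnecessary. The density can be written exactly in the form of a normal density whose coefficients vary with the point. These coefficients converge, and they are bounded below on the whole simplex because probabilities do not exceed one. The theorem then follows from dominated convergence.

The tools are classical. Rescaling an integral and applying dominated convergence is a familiar form of Laplace's method, used for Stirling's formula by Diaconis and Freedman (1986) and Patin (1989). Bounding the second derivative of the logarithm on $(0,1]$ is a standard way to get a quadratic lower bound for Kullback–Leibler divergence. From Geyer and Meeden we retain the use of unnormalized densities, the pointwise convergence of the rescaled constraint sets, and the Skorohod representation for random data. Our contribution is to replace the rest of their argument by a single scalar identity.

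## 2 The Constrained Dirichlet Distribution

Fix $d \geqslant 2$, and write
$$
H = \{\, x \in \mathbb{R}^d : x_1 + \cdots + x_d = 1 \,\}, \qquad Q = \{\, x \in H : x_i > 0 \text{ for all } i \,\}.
$$
Throughout, the constraint set $C$ is a closed convex subset of $H$, and the true probability vector $\lambda$ belongs to $C \cap Q$. Positivity of the components of $\lambda$ is condition (6c) of Geyer and Meeden (2013). We write $\Lambda$ for the diagonal matrix with diagonal $\lambda$, $I_S$ for the indicator of a set $S$, and $\|\cdot\|$ for the Euclidean norm.

Let $V$ be the linear span of $C - \lambda$. Densities and integrals refer to Lebesgue measure on $V$ or on its translate $\lambda + V$, the affine hull of $C$. When $V = \{0\}$ this means a unit point mass. The convex set $C - \lambda$ contains the origin and a basis of $V$, so it contains the simplex with these vertices. A small enough positive multiple of that simplex also lies in $Q - \lambda$. Hence $C \cap Q$ has positive measure.

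The Dirichlet($\alpha$) distribution *conditioned on* $C$ is the distribution on $\lambda + V$ whose density is proportional to
$$
\prod_{i=1}^d x_i^{\alpha_i - 1}, \qquad x \in C \cap Q, \tag{1}
$$
and is zero elsewhere. This is the definition by restriction and renormalization that Geyer and Meeden use. Leaving out the faces $x_i = 0$ changes nothing, since $\lambda_i > 0$ implies that they meet $\lambda + V$ in null sets. If every $\alpha_i \geqslant 1$, as will be the case for large sample sizes, then (1) is positive and bounded on a bounded set of positive measure, so it can be normalized.

## 3 Asymptotics for the Constrained Distribution

### 3.1 Tangent Cones

The limit distribution lives on the cone
$$
T = \{\, t(x - \lambda) : t \geqslant 0,\ x \in C \,\}.
$$
This cone spans $V$, and it has positive measure because it contains $C - \lambda$. If $y \in T$, then $\lambda + n^{-1/2} y \in C \cap Q$ for all large $n$, by convexity of $C$ and positivity of $\lambda$. If $y \notin T$, this holds for no $n$. Thus
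$$
I_{C \cap Q}(\lambda + n^{-1/2} y) \to I_T(y), \qquad y \in V. \tag{2}
$$

Suppose in particular that $C$ is given by finitely many constraints, $\langle b_j, x \rangle \leqslant a_j$ for $j \in J$ and $\langle b_j, x \rangle = a_j$ for $j \in E$. Let $A \subseteq J$ index the inequalities that hold with equality at $\lambda$. A short enough step from $\lambda$ cannot violate the other inequalities, so
$$
T = \{\, y : \langle b_j, y \rangle \leqslant 0 \text{ for } j \in A \text{ and } \langle b_j, y \rangle = 0 \text{ for } j \in E \,\}.
$$
This holds for every such description of $C$. Hence $T$ is the tangent cone $T_C(\lambda)$ in equation (27) of Geyer and Meeden (2013).

### 3.2 Constrained Asymptotics

We first take the parameter vectors $\alpha_n$ to be nonrandom and assume
$$
\sqrt{n} \left( \frac{\alpha_n}{n} - \lambda \right) \to z \tag{3}
$$
for some $z \in \mathbb{R}^d$. For $y \in V$ define
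$$
g(y) = I_T(y) \exp\left( -\frac{1}{2} \sum_{i=1}^d \frac{(y_i - z_i)^2}{\lambda_i} \right), \qquad f(y \mid z) = \frac{g(y)}{\int_V g}. \tag{4}
$$
The denominator is finite and positive, so $f(\,\cdot \mid z)$ is the Normal$(z, \Lambda)$ density restricted to $T$ and renormalized.

**Theorem 3.1.** *Let $C \subseteq H$ be closed and convex, let $\lambda \in C \cap Q$, and suppose (3) holds. If $X_n$ is* Dirichlet($\alpha_n$) *conditioned on $C$, then the density $f_n$ of $Y_n = \sqrt{n}(X_n - \lambda)$ converges to $f(\,\cdot \mid z)$ at every point of $V$, and*
$$
\int_V (1 + \|y\|)^k \, \bigl| f_n(y) - f(y \mid z) \bigr| \, dy \to 0, \qquad k \geqslant 0. \tag{5}
$$
*In particular, $Y_n$ converges in total variation, hence in distribution, and all its moments converge.*

For polyhedral $C$ this contains Theorem 4.7 of Geyer and Meeden (2013), including the total variation convergence established in its proof. Their hypothesis (16) says that (3) holds at almost every sample point, and their density (21) on the tangent cone is (4). With equality constraints alone we have $T = V$, which gives their Theorem 4.5.

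*Proof.* Put $p_{n,i} = (\alpha_{n,i} - 1)/n$ and $z_n = \sqrt{n}(p_n - \lambda)$, so that $z_n \to z$ and $p_n \to \lambda$. Let $\varepsilon = \frac{1}{2} \min_i \lambda_i$, and consider only $n$ so large that $\varepsilon \leqslant p_{n,i} \leqslant 1$ for all $i$. For $x \in Q$, Taylor's theorem with the Lagrange remainder gives
$$
p_{n,i} \log \frac{x_i}{p_{n,i}} = (x_i - p_{n,i}) - \frac{w_{n,i}}{2} (x_i - p_{n,i})^2, \qquad w_{n,i} = \frac{p_{n,i}}{\xi_{n,i}^2}, \tag{6}
$$
for some $\xi_{n,i}$ between $x_i$ and $p_{n,i}$. Multiply by $n$ and sum over $i$. The left side becomes the logarithm of $\prod_i x_i^{\alpha_{n,i} - 1}$ plus a term free of $x$. The sum of the linear terms is also free of $x$, because $\sum_i x_i = 1$. On substituting $x = \lambda + n^{-1/2} y$, we find that $f_n = g_n / \int_V g_n$, where
$$
g_n(y) = \exp\left( -\frac{1}{2} \sum_{i=1}^d w_{n,i} (y_i - z_{n,i})^2 \right) \quad \text{if } \lambda + n^{-1/2} y \in C \cap Q, \tag{7}
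$$
and $g_n(y) = 0$ otherwise. The weights $w_{n,i}$ depend on $y$.

For fixed $y \in T$, both $x_i$ and $p_{n,i}$ tend to $\lambda_i$, so $w_{n,i} \to 1/\lambda_i$. Together with (2), this shows that $g_n \to g$ pointwise on $V$. Moreover, we always have $\xi_{n,i} \leqslant 1$, so $w_{n,i} \geqslant \varepsilon$ and
$$
g_n(y) \leqslant e^{-\varepsilon \|y - z_n\|^2 / 2} \leqslant K e^{-\varepsilon \|y\|^2 / 4}, \qquad y \in V, \tag{8}
$$
where $K = \sup_n e^{\varepsilon \|z_n\|^2/2} < \infty$. By dominated convergence, $\int_V g_n \to \int_V g > 0$. Hence $f_n \to f(\,\cdot \mid z)$ pointwise, and the $f_n$ are bounded by a fixed multiple of $e^{-\varepsilon \|y\|^2/4}$. Dominated convergence now gives (5). □

**Remark 3.2.** The unconstrained limit theorem was not used above, and it comes from the same identity. Let $C = H$ and $\nu_n = \sum_i \alpha_{n,i}$, and assume only that $\nu_n \to \infty$ and $\alpha_n / \nu_n \to \lambda \in Q$. In (6) take $p_{n,i} = (\alpha_{n,i} - 1)/(\nu_n - d)$, multiply by $\nu_n - d$, and substitute $x = p_n + \nu_n^{-1/2} y$. This gives the exponential in (7), with $z_n = 0$ and each weight multiplied by $1 - d/\nu_n$, on a set that eventually contains any given $y \in V$.

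The last paragraph of the proof then shows that the density of $\sqrt{\nu_n}(X_n - p_n)$ converges pointwise and in $L^1$ to $f(\,\cdot \mid 0)$. This is the density of a Normal$(0, \Lambda)$ vector given that its components sum to zero. The sum has variance one, and its covariance with the vector is $\lambda$, so the limit is Normal$(0, \Lambda - \lambda \lambda^T)$. We have recovered Theorems 4.2 and 4.3 of Geyer and Meeden (2013).

**Remark 3.3.** Since $\lambda$ and $T$ are unknown in applications, Geyer and Meeden (2013, Remark 4.9) approximate the posterior by the density on $C \cap Q$ proportional to
$$
\exp\left( -\frac{n}{2} \sum_{i=1}^d \frac{(x_i - \hat\lambda_{n,i})^2}{\hat\lambda_{n,i}} \right), \qquad \hat\lambda_n = \frac{\alpha_n}{\nu_n}.
$$
Suppose (3) holds with $\sum_i z_i = 0$, a condition that is automatic when $\nu_n - n$ is bounded. Then $\nu_n / n = 1 + o(n^{-1/2})$, so $\sqrt{n}(\hat\lambda_n - \lambda) \to z$. After rescaling, the approximation has the form (7), with this vector in place of $z_n$ and with weights $1/\hat\lambda_{n,i} \geqslant 1$ that tend to $1/\lambda_i$. It therefore has the same limit as the posterior, and the total variation distance between the two tends to zero.

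### 3.3 Random Sampling

Now let $\alpha_n$ be random, and assume that
$$
Z_n = \sqrt{n} \left( \frac{\alpha_n}{n} - \lambda \right) \xrightarrow{\mathcal{D}} Z \tag{9}
$$
for some random vector $Z$. If $\alpha_n$ is a Multinomial$(n, \lambda)$ count vector plus a fixed prior parameter, the central limit theorem gives (9) with $Z \sim \text{Normal}(0, \Lambda - \lambda\lambda^T)$.

Given $\alpha_n$, let $X_n$ be Dirichlet($\alpha_n$) conditioned on $C$. If (1) cannot be normalized, an event whose probability tends to zero, let $X_n$ be any fixed point of $C \cap Q$. Let $W$ have conditional density $f(\,\cdot \mid Z)$ given $Z$.

**Corollary 3.4.** *Let $C$ and $\lambda$ be as in Theorem 3.1, and suppose (9) holds. Then*
$$
\bigl( \sqrt{n}(X_n - \lambda), Z_n \bigr) \xrightarrow{\mathcal{D}} (W, Z) \qquad \text{and} \qquad \sqrt{n} \bigl( E(X_n \mid \alpha_n) - \lambda \bigr) \xrightarrow{\mathcal{D}} E(W \mid Z).
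$$
*In particular, both $X_n$ and the posterior mean $E(X_n \mid \alpha_n)$ equal $\lambda + O_p(n^{-1/2})$.*

*Proof.* Skorohod's theorem states that random vectors converging in distribution have copies, defined on one probability space, that converge almost surely to a copy of the limit (Billingsley 1999, Theorem 6.7). Our assertions concern only distributions, and $\alpha_n = n\lambda + \sqrt{n} Z_n$, so we may assume $Z_n \to Z$ almost surely. Theorem 3.1 then applies at almost every sample point.

For bounded continuous $h$, (5) with $k = 0$ and dominated convergence give
$$
\int_V h(y, Z_n) f_n(y) \, dy \to \int_V h(y, Z) f(y \mid Z) \, dy \qquad \text{almost surely.}
$$
That is, $E\{h(Y_n, Z_n) \mid \alpha_n\} \to E\{h(W, Z) \mid Z\}$ almost surely. Taking expectations proves the first assertion, by bounded convergence. Taking $k = 1$ in (5) gives $E(Y_n \mid \alpha_n) \to E(W \mid Z)$ almost surely, which proves the second. The last assertion holds because a sequence that converges in distribution is tight. □

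The root-$n$ consistency of $X_n$ for polyhedral $C$ is Corollary 4.8 of Geyer and Meeden (2013).

## 4 Example

Suppose an auxiliary variable takes the values $1, 2, 3$ with probabilities $x_1, x_2, x_3$, and is known to have mean $2$ and variance at most $1/2$. The constraint set is
$$
C = \{\, x \in H : x_1 = x_3 \text{ and } x_1 + x_3 \leqslant 1/2 \,\}.
$$
Take $\lambda = (1/4, 1/2, 1/4)$, so that the inequality is active. The cone $T$ consists of the vectors $y = (t/2, -t, t/2)$ with $t \leqslant 0$. When $z_1 + z_2 + z_3 = 0$, the sum in (4) equals $4(t + z_2)^2$ plus a term free of $t$.

Let $S_n = X_{n,1} + X_{n,3}$, which is the variance of the auxiliary variable computed from a posterior draw. By Theorem 3.1, $\sqrt{n}(S_n - 1/2)$ converges, along with all its moments, to the Normal$(-z_2, 1/4)$ distribution conditioned to be nonpositive. For instance, $\alpha_n = n\lambda$ gives $z = 0$ and
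$$
E(S_n) = \frac{1}{2} - \frac{1}{\sqrt{2\pi n}} + o(n^{-1/2}).
$$
Thus the active constraint moves the posterior mean inward by an amount of order $n^{-1/2}$, even when $\alpha_n/n$ equals the true probability vector.
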